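# Self-Guided Nyström Sampling: Sharp Rates for Resampling from Approximate Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The leverage scores of a kernel matrix are expensive to compute, and Lim et al. (2015) suggested replacing them by the scores of a pilot Nyström approximation. We determine what happens when this step is repeated, with the one-shot Nyström method applied to all columns read so far. Let $T$ be the optimal rank-$k$ trace error. Suppose that the pilot's $k$-th eigenvalue exceeds the true $(k+1)$-st by a relative margin $g>0$, and that its excess error is at most $T$. We prove that $O(k/(g\epsilon))$ further columns, drawn in $O(g^{-1/2}\log(2/\epsilon))$ rounds, give expected error $(1+\epsilon)T$. For $g\le 1/5$, the column count and the per-round rate are both worst-case optimal, up to constants, among adaptive Nyström methods that read only columns. For a pilot that is accurate in spectral norm, we also prove a bound in which $T$ is replaced by the residual on the points that carry the leverage. On an explicit unit-diagonal matrix, this saves a nearly quadratic number of columns over randomly pivoted Cholesky and ridge leverage score sampling.

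## 1. Introduction

The Nyström method approximates a positive semi-definite (PSD) kernel matrix $K\in\mathbb R^{n\times n}$ from a few of its columns. Once the columns are fixed, the one-shot method (Fowlkes et al., 2004) extracts the best $k$ principal directions that they span (Lim et al., 2015, Thm 1). What remains is the choice of columns, and the methods with the strongest guarantees fall into two groups.

**Sampling from the Residual** Adaptive sampling (Deshpande et al., 2006), recursive ridge leverage score sampling (Musco & Musco, 2017) and randomly pivoted Cholesky (Chen et al., 2022) use the diagonal of $K$ to find poorly approximated points. Up to logarithms, they reach trace error $(1+\epsilon)T$ with $k/\epsilon$ columns, where $T$ is the optimal rank-$k$ error. They spend columns on any residual, including noise unrelated to the leading eigenvectors. Recent work also gives eigenvector guarantees for uniform and diagonal sampling (Bhattacharjee et al., 2026a) and a fast sampler for squared column norms (Bhattacharjee et al., 2026b).

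**Sampling from Leverage Scores** Rank-$k$ leverage scores (Gittens & Mahoney, 2013) concentrate on the points that matter, but they depend on the unknown eigenvectors. Sampling from an approximate subspace gives an error comparable to the error of that subspace (Boutsidis & Woodruff, 2014; Cortinovis & Kressner, 2024). The closest iterative scheme that we know is that of Luan et al. (2019), who refine a factorization by alternating least squares with recomputed scores. This can be viewed as a noisy power method (Hardt & Price, 2014). Selected configuration interaction (Huron et al., 1973) uses a similar loop of selecting coordinates and diagonalizing.

In Remark 2 of their paper on the double Nyström method, Lim et al. (2015) propose to compute scores from a uniform pilot sample and to draw the remaining columns from them. No error bound is given for this step. It raises a natural question:

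*If a Nyström approximation repeatedly chooses new columns from its own leverage scores, does it correct itself, and how fast?*

### 1.1. Our Contributions

We call the repeated procedure the *self-guided Nyström method* (Alg 1). It uses the one-shot method, which is the double Nyström method without compression. We do not analyze the compressed variant.

#### 1.1.1. Convergence at the Lanczos Rate

In Section 3, we show that the method converges whenever the pilot's $k$-th eigenvalue exceeds $\lambda_{k+1}(K)$, and that it can stall otherwise. With relative margin $g$, the number of rounds scales as $g^{-1/2}$ and the number of columns as $g^{-1}$ (Thm 1). A power-method analysis gives only $g^{-1}$ and $g^{-2}$. The method needs no step size, momentum or importance weights.

#### 1.1.2. Matching Lower Bounds

In Section 4, we show that for $g\le1/5$ neither dependence can be improved by a Nyström method that reads only columns of $K$ (Thm 2). In the worst case, the factor $1/g$ is therefore the cost of knowing neither the scores nor the diagonal.

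#### 1.1.3. A Localized Error Bound

In Section 5, we assume that the pilot's spectral error is at most half of a gap $\lambda_k-\lambda_{\ell+1}$, where $\ell\ge k$. The factor $1/g$ then disappears, and points of small leverage contribute little to the error bound (Thm 3). Section 6 gives a matrix on which the method needs $O(m\log m)$ columns, while four established sampling rules need $\Omega(m^2)$.

Several ideas are borrowed. The estimator in Lem 1 comes from Frieze et al. (1998) and Deshpande et al. (2006). Acceleration by minimizing over past gradients goes back to Nemirovski (see Narkiss & Zibulevsky, 2005), and potentials that add an objective gap to a squared distance are standard in that setting (Karimi & Vavasis, 2017). Our rate has the form known for accelerated stochastic convex optimization (Ghadimi & Lan, 2012). The tridiagonal example adapts a classical one (Nesterov, 2004). The main new step is Lem 3, which makes such a potential work for sampled columns and a nonconvex rank-$k$ objective.

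## 2. Preliminaries

Write $K=\Phi^\top\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n$, and let $M=\Phi\Phi^\top$. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Let $U_k$ and $V_k$ hold leading left and right singular vectors of $\Phi$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We assume throughout that $T=\sum_{j>k}\lambda_j>0$. The true leverage scores are $\tau_i=(V_kV_k^\top)_{ii}$.

### 2.1. The One-Shot Nyström Method

For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projector onto the span of $\{\phi_i:i\in S\}$. The Nyström approximation and its residual are
$$\tilde K_S=K_{:,S}K_{S,S}^\dagger K_{S,:}=\Phi^\top\Pi_S\Phi,\qquad R_S=K-\tilde K_S .$$
The nonzero eigenvalues $\theta_1(S)\ge\theta_2(S)\ge\cdots$ of $\tilde K_S$ are those of $\Pi_SM\Pi_S$. If $\tilde u_j$ are orthonormal eigenvectors of the latter, then $\tilde v_j=\Phi^\top\tilde u_j/\sqrt{\theta_j}$ are orthonormal eigenvectors of $\tilde K_S$. We collect the first $k$ of each in $\tilde U_k$ and $\tilde V_k$, and put $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$.

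The one-shot method returns $\tilde V_k\Theta\tilde V_k^\top$. Its trace error is $T+\mathcal E(S)$, where
$$\mathcal E(S)=\sum_{j\le k}\big(\lambda_j-\theta_j(S)\big)$$
is the *excess error*, called $\epsilon_1$ by Lim et al. (2015). The Eckart–Young theorem applied to $\Pi_S\Phi$ gives
$$T+\mathcal E(S)=\|\Phi-\tilde U_k\tilde U_k^\top\Phi\|_F^2=\min\{\|\Phi-A\|_F^2:\ \mathrm{rank}(A)\le k,\ \Pi_SA=A\}.\tag{1}$$
If $S\subseteq S'$, then $\tilde K_S\preceq\tilde K_{S'}\preceq K$. So adding columns never decreases any $\theta_j$ and never increases $R_S$.

### 2.2. The Self-Guided Nyström Method

---
**Algorithm 1** The Self-Guided Nyström Method

**Input:** pilot set $S_0$, ranks $k\le\ell$, batch sizes $s_1,\dots,s_t$

**Output:** rank-$k$ one-shot approximation from $S_t$

For $j=1,\dots,t$:

1. Compute the leading $\ell'=\min\{\ell,\mathrm{rank}(\tilde K_{S_{j-1}})\}$ eigenvectors $\tilde V_{\ell'}$ of $\tilde K_{S_{j-1}}$.
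2. Draw $s_j$ indices independently from $p_i=(\tilde V_{\ell'}\tilde V_{\ell'}^\top)_{ii}/\ell'$.
3. Read these columns and add their indices to $S_{j-1}$, giving $S_j$.

---

With $t=1$ and a uniform pilot, this is the two-stage sampling of Lim et al. (2015). We assume $\theta_k(S_0)>0$ and write $\mathcal E_j=\mathcal E(S_j)$. Expectations are conditional on $S_0$. With an incrementally updated Cholesky factor and $c=|S_t|$, the linear algebra costs $O(nc^2+t(c^3+nc\ell))$.

## 3. The Self-Guided Nyström Method: Convergence at the Lanczos Rate

Consider one round, which passes from $S$ to $S'$ by $s$ draws from a distribution $p$. Let $X=(I-\Pi_S)\Phi$, so that $X^\top X=R_S$. The new columns contain an unbiased estimate of $XW$ for every $W$ whose rows are dominated by $p$. All proofs are in the supplementary material below.

**Lemma 1** *Let $W\in\mathbb R^{n\times k}$ have rows $w_i^\top$ with $\|w_i\|^2\le\ell p_i$. There is a random matrix $\hat Y$ with columns in the range of $\Pi_{S'}-\Pi_S$ such that*
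$$\mathbb E\hat Y=XW,\qquad \mathbb E\|\hat Y-XW\|_F^2\le\frac{\ell}{s}\sum_{i:\,w_i\ne0}(R_S)_{ii}.$$

We measure progress by the excess error and by two weighted distances from the principal subspace to the sampled span.

**Definition 1** *Let $Z=U_k(\Lambda-\lambda_{k+1}I)^{1/2}$. Define*
$$\mathcal D(S)=\|(I-\Pi_S)Z\|_F^2,\qquad \mathcal G(S)=\|(I-\Pi_S)\Phi V_k\|_F^2 .$$

**Lemma 2** *If $\theta_k(S)>0$, then $\mathcal D(S)\le\mathcal E(S)\le\mathcal G(S)$.*

The matrix $Y=X\tilde V_k$ acts as a gradient. When it is large, a round decreases $\mathcal E$. When it is small, it must be well aligned with the missing part of the principal subspace, and a round decreases $\mathcal D$.

**Lemma 3** *Let $g>0$ and $\lambda_{k+1}\le(1-g)\theta_k(S)$. Put $y=\|X\tilde V_k\|_F^2$ and $\nu=\ell(T+\mathcal E(S))/s$. One round of Alg 1 satisfies*
$$\mathbb E[\mathcal E(S)-\mathcal E(S')]\ge\frac{y^2}{y+\nu},\qquad \mathbb E[\mathcal D(S)-\mathcal D(S')]\ge\frac{g\,\mathcal E(S)^2}{y+\nu}.$$

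Adding the two inequalities and minimizing over $y$ leads to our first main result.

**Theorem 1** *Let $g>0$ and $\lambda_{k+1}\le(1-g)\theta_k(S_0)$. Let $0<\epsilon T\le\mathcal E_0$ and $L=\ln(2\mathcal E_0/(\epsilon T))$. Then Alg 1 with constant batch size $s\ge1$ satisfies $\mathbb E\mathcal E_t\le\epsilon T$ whenever*
$$t\ \ge\ \Big(\frac1{\sqrt g}+\frac{2\ell}{gs}\Big)L+\frac{4\ell}{gs\epsilon}.$$

**Corollary 1** *Suppose also that $\ell=k$ and $\mathcal E_0\le T$. With $s=\lceil k/(\sqrt g\,\epsilon L)\rceil$, it suffices to run $\lceil7L/\sqrt g\rceil$ rounds, which read at most $18k/(g\epsilon)$ columns. With $s=1$, it suffices to read $\lceil7k/(g\epsilon)\rceil$ columns.*

**Remark 1** *The condition $g>0$ cannot be dropped. For $K=\mathrm{diag}(2,1)$, $k=\ell=1$ and $S_0=\{2\}$, we have $\theta_1=\lambda_2$, and the method draws index 2 forever.*

**Remark 2** *A power-method analysis would use only the first inequality of Lem 3, together with $y\ge g\,\mathcal E(S)$. This replaces $g$ by $g^2$ in the rate. The improvement comes from keeping old columns, so that the one-shot method can recombine all earlier search directions.*

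## 4. Optimality among Methods That Read Only Columns

**Definition 2** *A column-only method receives the pilot columns. In each round it reads a batch of columns, chosen at random as a function of all columns read before. It has no other access to $K$. Its error is $\mathcal E(S)$, where $S$ contains the pilot and all columns read.*

By Eqn (1), this credits the method with the best rank-$k$ approximation in its sampled span. Alg 1 is a column-only method.

**Theorem 2** *Let $k\ge1$ and $0<g\le1/5$. In each statement below, there is a distribution on PSD matrices, with a pilot satisfying $\lambda_{k+1}\le(1-g)\theta_k(S_0)$ and $0<\mathcal E_0\le T$, on which the bound holds for every column-only method.*

*(a) For every $0<\epsilon\le1/3$: reading at most $k/(48g\epsilon)$ columns, in any number of rounds, leaves $\mathbb E\mathcal E(S)>\epsilon T$.*

*(b) For all integers $t,N\ge1$: reading at most $N$ columns in $t$ rounds leaves*
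$$\mathbb E\mathcal E(S)\ge\frac{\mathcal E_0}{220}\exp(-18\sqrt g\,t).$$

The two parts use different matrices, and in (b) the size $n$ grows with $N$. Tbl 1 summarizes the results. Its first row follows from Lem 1 with $W=V_k$ and from Lem 2, which give $\mathbb E\mathcal E_1\le k(T+\mathcal E_0)/s$ for exact scores.

*Table 1. Worst-case cost of reaching expected excess error $\epsilon T$ from a pilot with margin $g$ and $\mathcal E_0\le T$. The lower bounds assume $g\le1/5$, $\epsilon\le1/3$ and $L\ge13$.*

| Method | Rounds | Further columns |
|---|---|---|
| Exact leverage scores | $1$ | $O(k/\epsilon)$ |
| Alg 1 with $\ell=k$ | $O(L/\sqrt g)$ | $O(k/(g\epsilon))$ |
| Any column-only method | $\Omega(L/\sqrt g)$ | $\Omega(k/(g\epsilon))$ |

Thm 2 does not apply to methods that read the diagonal, and on its matrices such methods do better. The next two sections identify a regime in which the comparison is reversed.

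## 5. A Localized Error Bound

We now assume that the pilot is accurate in spectral norm. Taking $\ell>k$ removes the need for a gap between $\lambda_k$ and $\lambda_{k+1}$.

**Theorem 3** *Let $\Delta=\lambda_k-\lambda_{\ell+1}>0$ and $\|R_{S_0}\|_2\le\delta$, with $\rho=\delta/\Delta<1$. Define*
$$\Gamma(s)=\sum_{i=1}^n\min\Big\{\delta\tau_i,\ \frac{\ell}{s}(R_{S_0})_{ii}\Big\}.$$
*Then Alg 1 satisfies*
$$\mathbb E\mathcal E_t\le\rho^{2t}k\delta+\sum_{j=1}^t\rho^{2(t-j)}\,\Gamma(s_j).$$

For $t=1$, this is a guarantee for two-stage sampling. The same proof gives the bound $\Gamma(s)$, with $\ell=k$, for one round of exact scores. We always have $\Gamma(s)\le\ell(T+\mathcal E_0)/s$, and $\Gamma(s)$ is much smaller when most of the residual lies on points of negligible leverage.

A uniform pilot can meet the hypothesis. We use the following case of Theorem 3 of Musco & Musco (2017), in which every ridge leverage score is overestimated by $1/\delta$.

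> If all $K_{ii}\le1$, $0<\delta\le n$ and $0<\zeta<1/8$, then keeping each index independently with a suitable common probability gives, with probability at least $1-\zeta$, a set $S_0$ of size $O((n/\delta)\log(n/(\delta\zeta)))$ with $\|R_{S_0}\|_2\le\delta$.

**Corollary 2** *Let all $K_{ii}\le1$ and $\Delta=\lambda_k-\lambda_{\ell+1}>0$. Take the uniform pilot above with $\delta=\Delta/2$, and batch sizes $s_j=2^j$. With probability at least $1-\zeta$ over the pilot, for every $t\ge1$ and $N=s_1+\dots+s_t$,*
$$\mathbb E\mathcal E_t\le5\sum_{i=1}^n\min\Big\{\Delta\tau_i,\ \frac{\ell}{N}\Big\}.$$

If the leading eigenvectors are supported on $b$ points, the right side is at most $5\ell b/N$, however much noise the other points carry. The method does not need to know these points. It needs a lower bound on $\Delta$ to size the pilot.

## 6. A Comparison with Other Sampling Rules

We compare the methods on an explicit matrix, and we report no numerical experiments. Let $m\ge16$ be even, $n=m^3$ and $b=m^2$, and let $J_r$ be the $r\times r$ all-ones matrix. Define the unit-diagonal matrix
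$$K=\mathrm{diag}\Big(\tfrac12(I_b+J_b),\ \underbrace{J_{b/4},\dots,J_{b/4}}_{2m-4\text{ blocks}},\ I_{n/2}\Big).\tag{2}$$
It describes one noisy leading cluster, several smaller clusters, and many isolated points.

**Proposition 1** *Take the matrix in Eqn (2) and $k=\ell=1$.*

*(a) Alg 1 with a uniform pilot reaches $\mathcal E\le m$ with probability at least $0.9$, using $O(m\log m)$ columns in total.*

*(b) After at most $m^2/64$ draws, $\mathbb E\mathcal E>m$ for each of the following rules: uniform sampling, independent sampling by ridge leverage scores with any ridge, independent sampling by squared column norms, and randomly pivoted Cholesky.*

## 7. Conclusion

A Nyström approximation that samples from its own leverage scores corrects itself once its $k$-th eigenvalue has passed $\lambda_{k+1}$. It then converges at the Lanczos rate, and no column-only method has a better worst-case dependence on the margin. With a spectrally accurate pilot, it can use far fewer columns than residual-based sampling. Whether these rates survive the compression step of the double Nyström method remains open.

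## Supplementary Material

### A. Proofs for Section 3

**Proof of Lem 1.** Let $x_i$ be the columns of $X$, and let $i_1,\dots,i_s$ be the draws. Set
$$\hat Y=\frac1s\sum_{a=1}^s\frac{x_{i_a}w_{i_a}^\top}{p_{i_a}}.$$
Each $x_{i_a}=\phi_{i_a}-\Pi_S\phi_{i_a}$ lies in the range of $\Pi_{S'}-\Pi_S$. Since $p_i=0$ forces $w_i=0$, each summand has mean $XW$. Its second moment is
$$\sum_{i:\,w_i\neq0}\frac{\|x_i\|^2\|w_i\|^2}{p_i}\le\ell\sum_{i:\,w_i\ne0}(R_S)_{ii}.$$
The summands are independent, so averaging divides the variance by $s$. ∎

**Proof of Lem 2.** By the definition of $Z$,
$$M\preceq\lambda_{k+1}I+ZZ^\top.\tag{3}$$
Let $P=\tilde U_k\tilde U_k^\top\preceq\Pi_S$. Since $\|Z\|_F^2=\mathrm{tr}\,\Lambda-k\lambda_{k+1}$,
$$\mathrm{tr}\,\Theta=\mathrm{tr}(PM)\le k\lambda_{k+1}+\|PZ\|_F^2=\mathrm{tr}\,\Lambda-\|(I-P)Z\|_F^2\le\mathrm{tr}\,\Lambda-\mathcal D(S).$$
This is the first inequality. For the second, take $A=\Pi_S\Phi V_kV_k^\top$ in Eqn (1). Then $\|\Phi-A\|_F^2=T+\mathcal G(S)$. ∎

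**Proof of Lem 3.** The rows of $\tilde V_k$ have squared norms at most $\ell p_i$. Also $\mathrm{tr}R_S\le T+\mathcal E(S)$. So Lem 1 with $W=\tilde V_k$ gives $\hat Y$ with
$$\mathbb E\hat Y=Y=X\tilde V_k,\qquad \mathbb E\|\hat Y\|_F^2\le y+\nu,\qquad \Pi_S\hat Y=0,\qquad \Pi_{S'}\hat Y=\hat Y.$$

*Decrease of $\mathcal E$.* For a scalar $\alpha$, let
$$A=(\tilde U_k\Theta^{1/2}+\alpha\hat Y)\tilde V_k^\top=\tilde U_k\tilde U_k^\top\Phi+\alpha\hat Y\tilde V_k^\top .$$
This matrix is admissible in Eqn (1) for $S'$. Because $\Pi_S\hat Y=0$,
$$\|\Phi-A\|_F^2=T+\mathcal E(S)-2\alpha\langle Y,\hat Y\rangle+\alpha^2\|\hat Y\|_F^2 .$$
Taking expectations with $\alpha=y/(y+\nu)$ gives the first inequality.

*Decrease of $\mathcal D$.* Since $\Pi_SM\tilde U_k=\tilde U_k\Theta$, we have
$$Y=(I-\Pi_S)M\tilde U_k\Theta^{-1/2}=(M\tilde U_k-\tilde U_k\Theta)\Theta^{-1/2}.$$
Let $G=Z^\top\tilde U_k\Theta^{-1/2}\in\mathbb R^{k\times k}$. The relation $Z^\top M=\Lambda Z^\top$ gives
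$$Z^\top Y=\Lambda G-G\Theta.$$
By Eqn (3) and the hypothesis,
$$G^\top G\succeq\Theta^{-1/2}(\Theta-\lambda_{k+1}I)\Theta^{-1/2}\succeq gI .$$
Hence $G$ is invertible, $\|G^{-1}\|_2^2\le1/g$, and
$$\mathrm{tr}(Z^\top YG^{-1})=\mathrm{tr}\,\Lambda-\mathrm{tr}(G\Theta G^{-1})=\mathcal E(S).\tag{4}$$
The columns of $\Pi_SZ+\alpha\hat YG^{-1}$ lie in the range of $\Pi_{S'}$. Therefore
$$\mathbb E\mathcal D(S')\le\mathbb E\|(I-\Pi_S)Z-\alpha\hat YG^{-1}\|_F^2\le\mathcal D(S)-2\alpha\,\mathcal E(S)+\alpha^2\frac{y+\nu}{g}.$$
The choice $\alpha=g\,\mathcal E(S)/(y+\nu)$ gives the second inequality. ∎

Applying Cauchy–Schwarz to Eqn (4) gives $\mathcal E(S)^2\le\mathcal D(S)\,y/g$. With Lem 2, this proves the bound $y\ge g\,\mathcal E(S)$ used in Rem 2.

**Proof of Thm 1.** Since $\theta_k$ never decreases, Lem 3 applies in every round. Let $\Psi_j=\mathcal E_j+\mathcal D(S_j)$. By Lem 2, $\mathcal E_j\le\Psi_j\le2\mathcal E_j$.

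For all $a,y\ge0$ and $\nu>0$,
$$(y^2+a^2)(a+2\nu)\ge2ay\cdot a+a^2\cdot2\nu=2a^2(y+\nu).$$
Take $a=\sqrt g\,\mathcal E_j$ and add the two inequalities of Lem 3. This gives
$$\mathbb E[\Psi_j-\Psi_{j+1}\mid S_j]\ge\frac{2a^2}{a+2\nu}=h(\mathcal E_j),\qquad h(x)=\frac{2gx^2}{c_1x+c_2},$$
where $c_1=\sqrt g+2\ell/s$ and $c_2=2\ell T/s$.

The function $h$ is increasing and convex on $[0,\infty)$. By Jensen's inequality, $\psi_j=\mathbb E\Psi_j$ satisfies
$$\psi_j-\psi_{j+1}\ge h(\psi_j/2)=\frac{g\psi_j^2}{c_1\psi_j+2c_2}.$$
Suppose that $\psi_t>\epsilon T$. The function $F(x)=(c_1\ln x-2c_2/x)/g$ is concave, and $F'(x)=(c_1x+2c_2)/(gx^2)$. So for every $j<t$,
$$F(\psi_j)-F(\psi_{j+1})\ge F'(\psi_j)(\psi_j-\psi_{j+1})\ge1 .$$
Summing and using $\psi_0\le2\mathcal E_0$, we obtain
$$t\le\frac{c_1}{g}\ln\frac{\psi_0}{\psi_t}+\frac{2c_2}{g\psi_t}<\frac{c_1}{g}L+\frac{4\ell}{gs\epsilon}.$$
This contradicts the hypothesis on $t$. Hence $\mathbb E\mathcal E_t\le\psi_t\le\epsilon T$. ∎

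**Proof of Cor 1.** Here $\ln2\le L\le\ln(2/\epsilon)\le1/\epsilon$. So the threshold in Thm 1 is at most $L/\sqrt g+6k/(gs\epsilon)$. For $s=1$, this is at most $7k/(g\epsilon)$. For the other choice of $s$, it is at most $7L/\sqrt g$, and
$$st\le\Big(\frac{k}{\sqrt g\,\epsilon L}+1\Big)\frac{9L}{\sqrt g}\le\frac{18k}{g\epsilon}.\qquad∎$$

### B. Proof of Theorem 2

**Part (a).** Set
$$\eta=3\epsilon,\qquad q=\Big\lfloor\frac{1+1/\eta}{g}\Big\rfloor,\qquad\gamma=\frac{1+1/\eta}{q},\qquad h=(1-\gamma)(1+\eta).$$
Then $g\le\gamma<1$ and $q-1\ge1/(3g\epsilon)$.

A block consists of $q$ points in a plane. All equal $(q^{-1/2},0)$, except one special point $(q^{-1/2},\sqrt h)$. The first point is in the pilot, and the position of the special point is uniform among the other $q-1$. The block contributes
$$M_0=\begin{pmatrix}1&\sqrt{h/q}\\ \sqrt{h/q}&h\end{pmatrix}$$
to $M$. Its eigenvalues are $1+\eta(1-\gamma)$ and $1-\gamma$, as one checks from $\mathrm{tr}\,M_0=1+h$ and $\det(I-M_0)=-h/q=-\eta\gamma(1-\gamma)$.

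Take $k$ independent blocks in mutually orthogonal planes. Then $\theta_k(S_0)=1$, $\lambda_{k+1}=1-\gamma$ and $T=k(1-\gamma)$. If exactly $f$ special columns have been read, then
$$\mathcal E(S)=(k-f)\,\eta(1-\gamma).$$
In particular, $\mathcal E_0=\eta T\le T$.

A non-special column equals $1/q$ throughout its block and is zero elsewhere, wherever the special point lies. Fix a block, and condition on the other blocks and on the method's random choices. Until the special column is read, the sequence of reads in this block is fixed. So the special column is among the first $(q-1)/4$ reads there with probability at most $1/4$.

With $N$ reads in total, at most $4N/(q-1)$ blocks receive more than $(q-1)/4$ reads. For $N\le k/(48g\epsilon)$, it follows that
$$\mathbb Ef\le\frac k4+\frac{4N}{q-1}\le\frac k2 .$$
Hence $\mathbb E\mathcal E(S)\ge\eta T/2>\epsilon T$.

**Part (b).** First let $k=1$. Put $m=\lfloor(5g)^{-1/2}\rfloor\ge1$ and $r=m/(m+2)$. Let $f_1,\dots,f_d$ be orthonormal, where $d>m+t$ is large, and set
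$$\phi_1=\sqrt{1+1/r}\,f_1,\qquad\phi_j=f_{j-1}+f_j\ \ (2\le j\le d),\qquad\phi_{d+1}=\sqrt{1+r}\,f_d .$$
For $j\le d$, the first $j$ points span $f_1,\dots,f_j$. Direct expansion gives
$$z^\top(M-4I)z=\frac2m z_1^2-(1-r)z_d^2-\sum_{j<d}(z_j-z_{j+1})^2.\tag{5}$$
This form is nonpositive when $z_1=0$, so $\lambda_2\le4$. The vector with entries $r^j$ is an eigenvector of $M$ with eigenvalue $2+r+1/r>4$. This eigenvalue is therefore $\lambda_1$.

Let the pilot be $\{1,\dots,m\}$. For $z_j=\max\{m+1-j,0\}$, the form in Eqn (5) equals $2m-m=m$, and $\|z\|^2\le m^3$. Thus $\theta_1(S_0)\ge4+m^{-2}$. It follows that
$$1-\frac{\lambda_2}{\theta_1(S_0)}\ge\frac1{5m^2}\ge g,\qquad\mathcal E_0\le\lambda_1-4 .$$
Also $\mathcal E_0>0$, because the leading eigenvector lies outside the pilot span, and $\mathcal E_0\le T$ for large $d$. For general $k$, add to the pilot $k-1$ points of squared norm $\lambda_1$ in new orthogonal directions. This changes neither the margin nor any excess error.

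Pad the data with zero points to a total of $n$, and place the non-pilot points in uniformly random positions. The column of $\phi_j$ is nonzero only at $\phi_{j-1},\phi_j,\phi_{j+1}$. Call a read in round $j$ *lucky* if it hits some $\phi_i$ with $i>m+j$. Until a lucky read occurs, the columns read before round $j$ reveal nothing about the positions of these points, beyond excluding at most $N+d+k$ positions. So the probability of any lucky read is at most $N(d+1)/(n-N-d-k)$, which is at most $1/2$ for large $n$.

Without a lucky read, the sampled span is orthogonal to every $f_j$ with $j>m+t$. Lem 2 then gives, for large $d$,
$$\mathcal E(S)\ge(\lambda_1-4)\,\frac{r^{2(m+t)}-r^{2d}}{1-r^{2d}}\ge\frac{\mathcal E_0}{2}\,r^{2(m+t)}\ge\frac{\mathcal E_0}{2}\exp\Big(-4-\frac{4t}{m}\Big).$$
Finally, $m\ge\frac12(5g)^{-1/2}$ gives $4/m\le18\sqrt g$, and $4\exp(4)<220$. ∎

### C. Proofs for Sections 5 and 6

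**Proof of Thm 3.** Consider one round from $S\supseteq S_0$ with batch size $s$, and let $\tilde P=\tilde V_{\ell'}\tilde V_{\ell'}^\top$. Then $\|X\|_2^2=\|R_S\|_2\le\delta$.

For $j\le k$, the column $v_j$ of $V_k$ satisfies $(\lambda_jI-\tilde K_S)v_j=R_Sv_j$. The matrix $\tilde K_S$ commutes with $\tilde P$, and its eigenvalues on the range of $I-\tilde P$ are at most $\lambda_{\ell+1}$. Hence
$$\|(I-\tilde P)v_j\|\le\frac{\|R_Sv_j\|}{\Delta}\le\frac{\sqrt\delta\,\|Xv_j\|}{\Delta}.$$
Summing over $j$ gives
$$\|(I-\tilde P)V_k\|_F^2\le\frac{\delta}{\Delta^2}\,\mathcal G(S).\tag{6}$$

Let $B=\{i:\ell(R_{S_0})_{ii}/s\le\delta\tau_i\}$. Let $W$ agree with $\tilde PV_k$ on the rows in $B$ and vanish on the other rows. Its rows satisfy $\|w_i\|^2\le\tilde P_{ii}\le\ell p_i$. Moreover,
$$\|V_k-W\|_F^2\le\|(I-\tilde P)V_k\|_F^2+\sum_{i\notin B}\tau_i .$$

Take $\hat Y$ from Lem 1. The columns of $\Pi_S\Phi V_k+\hat Y$ lie in the range of $\Pi_{S'}$, so $\mathcal G(S')\le\|XV_k-\hat Y\|_F^2$. Using $R_S\preceq R_{S_0}$ and Eqn (6),
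$$\mathbb E\mathcal G(S')\le\delta\|V_k-W\|_F^2+\frac\ell s\sum_{i\in B}(R_{S_0})_{ii}\le\rho^2\mathcal G(S)+\Gamma(s).$$
Iterate this from $\mathcal G(S_0)\le k\delta$, and apply Lem 2. ∎

**Proof of Cor 2.** Let $\Gamma^*(s)=\sum_i\min\{\Delta\tau_i,\ell/s\}$. On the event that the pilot succeeds, $\rho^2=1/4$ and $\Gamma(s_j)\le2^{t-j}\Gamma^*(s_t)$. So the sum in Thm 3 is at most $2\Gamma^*(s_t)$.

Since $\Delta\tau_i\le\lambda_k\tau_i\le K_{ii}\le1$, we have $\Gamma^*(s_t)\ge\sum_i\Delta\tau_i/s_t=k\Delta/s_t$. Hence the first term in Thm 3, which equals $4^{-t}k\Delta/2$, is at most $\Gamma^*(s_t)/2$. Finally, $N\le2s_t$ gives $\Gamma^*(s_t)\le2\Gamma^*(N)$. ∎

**Proof of Proposition 1.** Here $\lambda_1=(b+1)/2$, $\lambda_2=b/4$ and $\Delta=(b+2)/4$. The leading eigenvector of $K$ is constant on the first block and zero elsewhere.

(a) Apply Cor 2 with $\zeta=1/20$. The pilot has $O(m\log m)$ columns, and $\mathbb E\mathcal E_t\le5b/N$. Stop at the first $t$ with $N\ge100m$. Markov's inequality then gives $\mathcal E_t\le m$ with conditional probability at least $19/20$.

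(b) Suppose that $S$ contains $j$ points of the first block. Their Gram matrix has eigenvalue $(j+1)/2$ on the constant vector. So the leading principal direction $u_1$ satisfies
$$\|\Pi_Su_1\|^2=\frac{(b+1)j}{b(j+1)}.$$
By Lem 2,
$$\mathcal E(S)\ge\Delta\,\frac{b-j}{b(j+1)}\ge\frac14\Big(\frac{b+1}{j+1}-1\Big).\tag{7}$$

Under each rule, every draw falls in the first block with conditional probability at most $4b/n=4/m$:

- For uniform sampling, the probability is $b/n$.
- For ridge $\mu$, each score in the first block is at most $\frac{\lambda_1}{b(\lambda_1+\mu)}+\frac1{1+2\mu}\le\frac2{1+\mu}$. Each of the $n/2$ isolated points has score $\frac1{1+\mu}$.
- Each column of the first block has squared norm $(b+3)/4$, and each of the first $n/2$ columns has squared norm at least $b/4$.
- Randomly pivoted Cholesky draws in proportion to the residual diagonal. This has mass at most $b$ on the first block, and at least $n/2-m^2/64\ge n/4$ on the isolated points.

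After at most $m^2/64$ draws, therefore, $\mathbb Ej+1\le m/16+1\le m/8$. Jensen's inequality applied to Eqn (7) gives $\mathbb E\mathcal E\ge(8m-1)/4>m$. ∎
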